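\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tave}{\tau_{\mathrm{ave}}}
\newcommand{\vleft}{v_{\mathrm{left}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Multi-Skill Appraisal Networks and the Emergence of\\ Transactive Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows how a team with several areas of expertise learns who knows what and divides its work accordingly. In each area the team runs the assign/appraise/influence dynamics that Mei, Friedkin, Lewis and Bullo introduced for a single skill. We assume that performances are marginal contributions to a real-analytic team output, possibly with a controlled singularity at zero workload, and that individuals compare themselves with the workload-weighted average performance of each area. For concave output, the assignment approaches the optimal set and the appraisals reach consensus, from all strongly connected initial networks and for all time scales. Without concavity, the team reaches a strict local optimum for almost all skills and initial appraisals. For almost all skills we also obtain the exact asymptotic learning curve: $t$ times the gap between limiting and current output converges to an explicit constant. In an additive model of skill and workload, the graph linking individuals to their areas becomes a forest for almost all skills. In that model, with at least three individuals and two areas, every choice of fixed observation networks fails on an open set of skills.
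\end{abstract}

\noindent\textbf{\textit{Index terms:}} transactive memory systems, division of labor, appraisal networks, influence networks, potential games, learning curves

\section{Introduction}

\subsection{Motivation and problem description}
A team has a transactive memory system (TMS) when its members take charge of different areas of expertise and share an accurate picture of who is in charge of which~\cite{Wegner}. Field studies recognize such a system by three marks: specialization, credibility and coordination~\cite{Lewis}. Mei, Friedkin, Lewis and Bullo~\cite{MFLB} proposed a mechanism for its development. Work is assigned by centrality in an appraisal network, feedback changes self-appraisals, and opinion exchange spreads these changes through the team. Their model has a single skill, so nobody in it can specialize. It describes how a team learns who is better, and leaves open how it learns who knows \emph{what}.

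We study $n$ individuals who run this mechanism in $m$ interacting areas. We ask whether they find the best division of labor, whether they come to agree on it, and how fast their output improves.

The difficulty is that specialized assignments lie on the boundary of the state space. The collective learning theorem of~\cite{MFLB} assumes that all appraisals stay above a positive constant (Conjecture~6 there), and a team that specializes violates this property. Moreover, an individual reacts to feedback in proportion to her self-appraisal. The boundary therefore contains wrong equilibria, in which an able member receives no work in some area and everyone, herself included, agrees that she should receive none. We must show that the team approaches the boundary without being caught at one of them.

\subsection{Literature review}
The closest work is~\cite{MFLB}. Huang, Paccagnan, Mei and Bullo~\cite{HPMB} replace its assignment rule by a distributed work flow. They also interpret performances as marginal utilities, as we do. Askarisichani et al.~\cite{Ask} compare related models with experiments. De Pasquale and Valcher~\cite{DPV} let expertise evolve, and show that a team without stubborn members reaches a common level. These models give each individual one scalar skill. Team-level models of TMS~\cite{AL} are studied numerically. We know of no earlier convergence theorem for appraisal networks with several interacting skills.

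Our performance functions define a potential game~\cite{Sandholm}. If self-appraisals were equal to workloads at all times and individuals were equally sensitive to feedback, the assignment would follow a gradient ascent in softmax coordinates. For Markov decision processes, that method converges to the optimum~\cite{AKLM} at rate $O(1/t)$~\cite{MXSS}. For Markov potential games with isolated stationary points, it converges to an equilibrium~\cite{Zhang}. These results do not apply here, because self-appraisals are separate state variables driven by a nonlinear matrix equation.

We do borrow ideas from this literature. The classification of indices by the sign of their limiting feedback, and the use of a conserved sum of logarithms, come from~\cite{AKLM}. Reciprocal coordinates are classical for interior-point flows~\cite{BL} and are used for softmax flows in~\cite{Barz}. Our argument that saddles are avoided follows~\cite{LSJR}.

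\subsection{Contribution}
All our convergence results assume that performances derive from an analytic team output (Assumption~\ref{as:perf}) and that the benchmark in each area is its workload-weighted average performance (Assumption~\ref{as:dyn}).

Firstly, we prove that the team learns who knows what. For concave output it approaches the globally optimal assignments and reaches appraisal consensus in every area, from any strongly connected initial networks (Theorem~\ref{thm:concave}). We assume no separation of time scales and no lower bound on appraisals. For general output, it reaches consensus on a strict local optimum for almost all skills and initial networks (Theorem~\ref{thm:general}).

Secondly, for almost all skills we compute the leading term of the learning curve and of every vanishing appraisal (Theorem~\ref{thm:curve}). In the additive model, at most $n+m-1$ of the $nm$ pairs of an individual and an area stay active, and they are selected by comparative advantage. For $m\ge2$ the output gap in that model decays exactly as $1/t$ (Corollary~\ref{cor:forest}).

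Thirdly, we analyze two variations. The fixed observation networks of~\cite{MFLB} cannot guarantee learning in the additive model once $n\ge3$ and $m\ge2$ (Proposition~\ref{prop:fixed}). When skills grow with practice, convergence and consensus persist for almost all baseline skills (Proposition~\ref{prop:doing}).

\subsection{Organization}
Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:dyn} defines the dynamics and states the convergence theorems. Section~\ref{sec:curve} treats the learning curve and specialization, Section~\ref{sec:var} the variations, and Section~\ref{sec:disc} the interpretation and scope. Proofs are in the appendix.

\subsection{Preliminaries}
Besides Sard's theorem, we use three standard results.
\begin{itemize}
\item[(P1)] \emph{Curve selection}~\cite{Loj}. Let $X$ be a subset of an open set $U\subset\mathbb R^N$ defined by finitely many analytic equations and inequalities, and let $z\in U$ lie in its closure. There is an analytic curve $\gamma:(-1,1)\to U$ with $\gamma(0)=z$ and $\gamma(\sigma)\in X$ for $\sigma>0$.
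\item[(P2)] \emph{\L ojasiewicz inequality}~\cite[Theorem 6.4]{BM}. Let $F_1,F_2$ be analytic near a compact polytope $\cK$, and let $F_2$ vanish at every zero of $F_1$ in $\cK$. Then $|F_2|\le C|F_1|^\eta$ on $\cK$ for some $C,\eta>0$.
\item[(P3)] \emph{Center-stable manifold}~\cite[Theorem III.7]{Shub}. Suppose the Jacobian of a smooth vector field at an equilibrium has an eigenvalue with positive real part. There is a $C^1$ submanifold of positive codimension in which every solution converging to that equilibrium lies for all large times.
\end{itemize}
We write $\one$ for the all-ones vector and $\Delta_n$ for the probability simplex in $\mathbb R^n$. If $A\one=\one$ and the eigenvalue $1$ is simple, $\vleft(A)$ is the corresponding left eigenvector with unit sum. It is analytic in $A$, and positive when $A$ is row-stochastic and irreducible.

\section{Problem Set-up}\label{sec:setup}

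\emph{a) Team, areas and assignments:} Indices $i,j,l$ denote individuals and $k$ denotes an area.

\begin{assumption}[Team and assignment]\label{as:team}
There are $n\ge2$ individuals and $m\ge1$ areas. Area $k$ makes up a fraction $q_k>0$ of each task, with $\sum_kq_k=1$. The unknown skill of $i$ in area $k$ is $s_i^k\in\mathbb R$. An assignment is a point $w=(w^1,\dots,w^m)$ of $\cW=\Delta_n^m$, where $w_i^k$ is the share of area $k$ given to $i$. The load of $i$ is $\ell_i=\sum_kq_kw_i^k$.
\end{assumption}

\emph{b) Individual performance:} Given a function $\cH_0$, define the \emph{team output} $\cH$, the \emph{performances} $p_i^k$ and the \emph{relative performances} $\phi_i^k$ by
\[
\cH(w)=\sum_{i,k}q_ks_i^kw_i^k+\cH_0(w),\qquad
p_i^k=\frac1{q_k}\frac{\partial\cH}{\partial w_i^k},\qquad
\phi_i^k=p_i^k-\sum_lw_l^kp_l^k .
\]
The term $\cH_0$ accounts for overload, synergies and any other interaction among individuals and areas.

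\begin{assumption}[Team output]\label{as:perf}
The function $\cH$ is real-analytic on a neighborhood of a set $\cD$, where either
\begin{itemize}
\item[(a)] $\cD=\cW$; or
\item[(b)] $\cD=\{w\in\cW:\ell_i>0\text{ for all }i\}$, and on $\cD$ the function $\cH$ is bounded above, each $\phi_i^k$ is bounded below, and $\phi_i^k\to+\infty$ uniformly as $\ell_i\to0$.
\end{itemize}
\end{assumption}

These conditions do not depend on $s$. Our main example is the \emph{additive model}
\begin{equation}\label{eq:additive}
p_i^k=s_i^k+f(x_i/\ell_i),\qquad \cH_0(w)=\sum_i\int_1^{\ell_i}f(x_i/z)\,dz .
\end{equation}
Here $x_i>0$ is the capacity of $i$, and $f:(0,\infty)\to[0,\infty)$ is analytic, concave, increasing and unbounded, such as the power law $f(z)=z^\gamma$ with $0<\gamma<1$. For $m=1$ and $s=0$ this is the performance function of~\cite{MFLB}. The output is concave. It satisfies (b), because Jensen's inequality gives $\sum_lw_l^kf(x_l/\ell_l)\le q_k^{-1}\sum_l\ell_lf(x_l/\ell_l)\le q_k^{-1}f(\sum_lx_l)$.

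\emph{c) Optimal and stationary assignments:} An assignment is \emph{optimal} if it maximizes $\cH$ over $\cD$. The set of \emph{stationary} assignments is
\[
\cZ=\{w\in\cD: w_i^k\phi_i^k(w)=0\text{ for all }i,k\}.
\]
The \emph{specialists} of area $k$ under $w\in\cZ$ are the members of $J_k=\{i:w_i^k>0\}$. We say that $w$ \emph{overlooks nobody} if $\phi_i^k(w)\le0$ for all $i,k$. This is the first-order condition for optimality.

Let $T$ be the tangent space of the face of $\cW$ with supports $J_1,\dots,J_m$. We call $w\in\cZ$ \emph{regular} if $\phi_i^k(w)\ne0$ whenever $i\notin J_k$ and the Hessian of $\cH$ at $w$ is nondegenerate on $T$. The skill matrix $s$ is \emph{generic} if every stationary assignment is regular.

\begin{lemma}[Generic skills]\label{lem:generic}
For fixed $\cH_0$, Lebesgue-almost every $s$ is generic. Regular assignments are isolated in $\cZ$, so for generic $s$ every compact subset of $\cZ$ is finite.
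\end{lemma}

See Appendix~\ref{app:generic} for the proof.

\section{The Multi-Skill Assign/Appraise/Influence Dynamics}\label{sec:dyn}

\subsection{Model description and problem statement}
Each area has a row-stochastic appraisal matrix $A^k=(a^k_{ij})$, in which $a_{ij}^k$ is the appraisal of $j$ by $i$.

\begin{assumption}[Assignment, feedback and influence]\label{as:dyn}
Area $k$ is assigned according to $\vleft(A^k)$. Individual $i$ observes the signal $\phi_i^k$ and responds to it with time constant $\tau_i>0$. Appraisals in area $k$ are averaged over the influence network $A^k$ with time constant $\tave>0$. That is,
\begin{equation}\label{eq:dyn}
\dot A^k=\frac{(A^k)^2-A^k}{\tave}+\diag\Big(\frac{a^k_{ii}\,\phi_i^k(w)}{\tau_i}\Big)(I-A^k),\qquad w^k=\vleft(A^k).
\end{equation}
Every $A^k(0)$ is row-stochastic and irreducible.
\end{assumption}

In each area this is equation (9) of~\cite{MFLB}, with individual sensitivities. There, an individual compares herself with the quality of a part of the task, in which contributors are weighted by their shares of that part. Here the part is area $k$, so the weights are the current shares $w_l^k$. Each individual observes one number per area and knows neither $s$ nor $\cH$.

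\emph{Problem statement:} We say that the team achieves \emph{collective learning} if $w(t)$ approaches the set of optimal assignments and $A^k(t)-\one w^k(t)^\top\to0$ for every $k$. Assumptions~\ref{as:team}--\ref{as:dyn} are in force from now on, except where Section~\ref{sec:var} modifies them.

\subsection{Dynamical behavior}

\begin{theorem}[Finite-time properties]\label{thm:finite}
The solution of~\eqref{eq:dyn} exists for all $t\ge0$, and every $A^k(t)$ is row-stochastic and irreducible. Moreover,
\begin{align}
\dot w_i^k&=w_i^k\Big(\frac{a_{ii}^k\phi_i^k}{\tau_i}-\sum_lw_l^k\frac{a_{ll}^k\phi_l^k}{\tau_l}\Big),\label{eq:rep}\\
\frac{d}{dt}\cH(w)&=\sum_{i,k}\frac{q_k}{\tau_i}\,w_i^ka_{ii}^k(\phi_i^k)^2\ \ge\ 0.\label{eq:ascent}
\end{align}
\end{theorem}

See Appendix~\ref{app:finite} for the proof. Identity~\eqref{eq:ascent} does not imply learning, since its terms become small when self-appraisals or shares do. The next two theorems are our main results.

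\begin{theorem}[Collective learning with concave output]\label{thm:concave}
Let $\cH$ be concave on $\cD$. For every skill matrix, all time constants and every initial condition:
\begin{enumerate}
\item optimal assignments exist, the distance from $w(t)$ to the set of them tends to $0$, and $\max_{\cD}\cH-\cH(w(t))=O(1/t)$;
\item the deficits $\delta_j^k=-\lim_{t\to\infty}\phi_j^k(w(t))$ exist and are nonnegative, and
\begin{equation}\label{eq:ratios}
\frac{a_{ij}^k(t)}{w_j^k(t)}\to1\quad(i\ne j),\qquad
\frac{a_{jj}^k(t)}{w_j^k(t)}\to\frac{\tau_j}{\tau_j+\tave\delta_j^k};
\end{equation}
\item $A^k(t)-\one w^k(t)^\top\to0$ for every $k$.
\end{enumerate}
If $s$ is generic, the optimal assignment $w^*$ is unique and $A^k(t)\to\one(w^{*k})^\top$.
\end{theorem}

\begin{theorem}[Asymptotic behavior with general output]\label{thm:general}
Let $s$ be generic, with $\cH$ not necessarily concave.
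\begin{enumerate}
\item For every initial condition, $w(t)$ converges to a stationary assignment $w^*$ that overlooks nobody. Moreover, $A^k(t)\to\one(w^{*k})^\top$, and~\eqref{eq:ratios} holds with $\delta=-\phi(w^*)$.
\item For Lebesgue-almost every initial condition, $w^*$ is a strict local maximizer of $\cH$ on $\cD$.
\end{enumerate}
\end{theorem}

The proofs, in Appendices~\ref{app:lemmas}--\ref{app:general}, have three steps. We first solve the Riccati equation satisfied by $I-A^k$ in terms of the feedback history. The solution shows that opinion exchange makes each appraisal network asymptotically reversible, which keeps every self-appraisal above a fixed multiple of the corresponding share. We then show that the feedback converges at a polynomial rate. Finally, this rate yields an approximate conservation law that is incompatible with an overlooked individual.

\section{The Learning Curve and Specialization}\label{sec:curve}
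Let $s$ be generic and let $w^*$ be the limit in Theorem~\ref{thm:general}(i), with specialists $J_k$ and deficits $\delta_j^k>0$ for $j\notin J_k$. Define
\[
\alpha_k=\sum_{i\in J_k}\tau_i,\qquad \beta_k=\sum_{j\notin J_k}(\tau_j+\tave\delta_j^k).
\]
These measure how slowly the specialists take on the work of area $k$ and how slowly the others give it up.

\begin{theorem}[Learning curve]\label{thm:curve}
For generic $s$ and every initial condition:
\begin{enumerate}
\item for every $k$ and $j\notin J_k$,
\[
\lim_{t\to\infty}t\,w_j^k(t)=\frac{\alpha_k}{\alpha_k+\beta_k}\Big(\tave+\frac{\tau_j}{\delta_j^k}\Big);
\]
\item the output satisfies
\[
\lim_{t\to\infty}t\,\big(\cH(w^*)-\cH(w(t))\big)=\Gamma:=\sum_kq_k\frac{\alpha_k\beta_k}{\alpha_k+\beta_k}.
\]
\end{enumerate}
\end{theorem}

Together with~\eqref{eq:ratios}, part (i) gives the leading term of every vanishing appraisal. The constants depend on the initial networks only through $w^*$, and hence not at all when $\cH$ is concave.

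\begin{corollary}[Specialization]\label{cor:forest}
Consider the additive model~\eqref{eq:additive} with generic $s$ and $m\ge2$. Every solution converges to the unique optimal assignment, and:
\begin{enumerate}
\item the bipartite graph joining each area to its specialists is a forest without isolated nodes, so it has at most $n+m-1$ edges and at most $n-1$ areas are shared;
\item for all individuals $i,j$ and areas $k,k'$,
\[
(s_i^k-s_j^k)-(s_i^{k'}-s_j^{k'})=(\delta_j^k-\delta_i^k)-(\delta_j^{k'}-\delta_i^{k'}),
\]
and this comparative advantage is nonnegative when $i\in J_k$ and $j\in J_{k'}$;
\item $\Gamma>0$. If $\tau_i=\tau$ for all $i$ and $q_k=1/m$ for all $k$, then for every $\tave$,
\[
\Big(1-\frac1n\Big)\Big(1-\frac1m\Big)\tau\ \le\ \Gamma\ \le\ \Big(1+\frac{n-1}m\Big)\tau .
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:curve}. For $n=m$, the bounds in (iii) place $\Gamma$ between $\tau/4$ and $2\tau$, whatever the size of the team.

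\section{Model Variations}\label{sec:var}

\emph{a) Variation in the feedback signal: fixed observation networks.} In~\cite{MFLB} the benchmark weights form a constant row-stochastic matrix, and a globally reachable node suffices for collective learning, subject to the conjecture made there. With several skills, no condition on constant weights suffices.

\begin{proposition}[Failure under fixed observation]\label{prop:fixed}
Consider the additive model with $n\ge3$ and $m\ge2$. Replace $\phi_i^k$ in~\eqref{eq:dyn} by $p_i^k-\sum_lM_{il}^kp_l^k$, for arbitrary constant row-stochastic matrices $M^1,\dots,M^m$. There is a nonempty open set of skill matrices for which no solution achieves collective learning.
\end{proposition}

The reason is that a specialist who keeps comparing herself with a non-specialist receives positive feedback even at the optimum.

\emph{b) Variation in the skills: learning by doing.} Let $\xi_i^k\in[0,1]$ be the experience of $i$ in area $k$, with $\dot\xi_i^k=\lambda(w_i^k-\xi_i^k)$ for some $\lambda>0$. Replace the skill $s_i^k$ by $s_i^k+\chi(\xi_i^k)$, where $\chi$ is analytic near $[0,1]$ and $\chi'>0$. The \emph{long-run output}
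\[
\bar\cH(w)=\cH(w)+\sum_{i,k}q_k\int_0^{w_i^k}\chi(z)\,dz
\]
satisfies Assumption~\ref{as:perf}, and need not be concave even if $\cH$ is.

\begin{proposition}[Learning by doing]\label{prop:doing}
If $s$ is generic for $\bar\cH$, then Theorems~\ref{thm:general}(i) and~\ref{thm:curve}(i) hold for this model, with $\bar\cH$ in place of $\cH$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:var}.

\section{Further Discussion and Conclusion}\label{sec:disc}

\subsection{Connections with TMS theory}
\emph{The three marks of a TMS:} In the additive model with generic skills and $m\ge2$, all three marks listed in~\cite{Lewis} arise from the dynamics. Specialization is the forest of Corollary~\ref{cor:forest}. Coordination is the convergence to the optimal assignment. Credibility is the limit $A^k\to\one(w^{*k})^\top$: in each area, all members eventually give their influence weight to the same specialists.

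\emph{Knowledge about non-specialists:} The vanishing appraisals still carry information. By~\eqref{eq:ratios}, $a_{ij}^k/a_{jj}^k\to1+\tave\delta_j^k/\tau_j$ for $i\ne j$, so a non-specialist rates herself below her peers' rating of her. Given the time constants, these ratios determine all deficits, and in the additive model all comparative advantages.

\emph{Learning curves:} Organizational learning curves are commonly described by power laws~\cite{AE}. Theorem~\ref{thm:curve} shows that learning who knows what produces a power law even when no individual's skill changes.

\subsection{Scope of the results}
We have not treated noisy feedback, performances without a potential, or workload-dependent benchmarks that cover only part of an area. For concave output with several optima, we prove convergence to the optimal set and not to a point. Our rates are asymptotic and do not bound the length of the transient.

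\subsection{Conclusion}
The mechanism of~\cite{MFLB}, run in several areas with workload-weighted benchmarks, maximizes any concave team output satisfying Assumption~\ref{as:perf} and brings the members to agree on the result. In the additive model with generic skills, it produces a specialized team along an explicit $1/t$ learning curve.

\appendix
\section{Proofs}

We measure time in units of $\tave$. Thus $\tave=1$, and $\tau_i$ stands for $\tau_i/\tave$. The statements above are invariant under this change. When working in one area we drop the index $k$ and write
\[
\psi_i=\frac{\phi_i}{\tau_i},\quad d_i=a_{ii}\psi_i,\quad g=\sum_iw_id_i,\quad \Theta(t)=\int_0^tg,\quad u_i=w_ie^{\Theta},\quad b_i=\frac{a_{ii}}{w_i}.
\]
Since $\phi$ is bounded below and has weighted mean zero, there is $K>0$ such that on $\cD$
\begin{equation}\label{eq:K}
\sum_iw_i\phi_i=0,\qquad \psi_i\ge-K,\qquad \sum_iw_i|\psi_i|\le K.
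\end{equation}
Hence $d_i\ge-K$ and $|g|\le K$. We also set $h(w)=\big(\sum_{i,k}(w_i^k\phi_i^k)^2\big)^{1/2}$, whose zero set in $\cD$ is $\cZ$.

Positive constants $c,C$ may depend on the solution and change from line to line. The symbol $\eps$ denotes any function of time that is $O(t^{-\eta})$ for some $\eta>0$, and may differ at each occurrence. Variation of constants gives, for constant $\mu>0$,
\begin{equation}\label{eq:filter}
\dot z=1+\eps-(\mu+\eps)z\quad\Longrightarrow\quad z=1/\mu+\eps .
\end{equation}

\subsection{Proof for Lemma~\ref{lem:generic}}\label{app:generic}
The set $\cD$ is a finite union of relatively open faces of $\cW$. Fix one, $F$, with tangent space $T$ and orthogonal projection $\Pi$ onto $T$. The points of $\cZ\cap F$ are the critical points of $\cH|_F$, that is, the solutions of $\Pi\nabla\cH_0(w)=-\Pi(q_ks_i^k)_{i,k}$. The right side is a surjective linear function of $s$. By Sard's theorem, for almost every $s$ all these points are nondegenerate, and hence form a countable set.

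Now let $i\notin J_k$. Changing $s_i^k$ does not change $\cH|_F$, and it shifts $\phi_i^k$ on $F$ by the same amount. So only countably many values of $s_i^k$ make $\phi_i^k$ vanish at one of these critical points. Fubini's theorem gives the first claim.

A stationary assignment close to a regular one has $\phi_i^k\neq0$, and hence $w_i^k=0$, for $i\notin J_k$. It is therefore a critical point on the same face, and nondegeneracy forces the two to coincide. \qed

\subsection{Proof for Theorem~\ref{thm:finite}}\label{app:finite}
Let $\mathcal A$ be the affine space of $m$-tuples of matrices with unit row sums. The vector field~\eqref{eq:dyn} is tangent to $\mathcal A$, and analytic in $\mathcal A$ near every irreducible row-stochastic tuple. In one area, put $L=I-A$ and $D=\diag(d_i)$. Then
\begin{equation}\label{eq:riccati}
\dot L=(I-D)L-L^2 .
\end{equation}
As in~\cite{MFLB}, differentiating $w^\top L=0$ gives $(\dot w-Dw)^\top L=0$. Thus $\dot w-Dw$ is a multiple of $w$, and $\one^\top\dot w=0$ yields $\dot w_i=w_i(d_i-g)$. This is~\eqref{eq:rep}. Next, $\sum_ip_i\dot w_i=\sum_i\phi_i\dot w_i=\sum_iw_id_i\phi_i$, which gives the identity in~\eqref{eq:ascent}.

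Each entry obeys $\dot a_{ij}=(A^2)_{ij}-c_{ij}(t)a_{ij}$, where $c_{ij}=1+d_i$ for $i\ne j$ and $c_{ii}=1-(1-a_{ii})\psi_i$. This system preserves nonnegativity, and so $a_{ij}(t)\ge a_{ij}(0)\exp(-\int_0^tc_{ij})$. By~\eqref{eq:K}, $\dot w_i\ge-2Kw_i$. On a bounded time interval, $w$ therefore stays in a compact subset of $\cD$ and the $c_{ij}$ are bounded. The solution then stays in a compact set of irreducible row-stochastic tuples, so it extends to all $t\ge0$. \qed

\medskip
We record three consequences. Since $\cH$ is bounded above and $g^2\le\sum_iw_id_i^2\le C\sum_iw_ia_{ii}\phi_i^2$, identity~\eqref{eq:ascent} gives $\int_0^\infty g^2<\infty$. Therefore
\begin{equation}\label{eq:Theta}
u_i\le e^{\Theta}\le e^{C\sqrt t}.
\end{equation}
Equation~\eqref{eq:rep} gives
\begin{equation}\label{eq:u}
\dot u_i=d_iu_i,\qquad \frac d{dt}\frac1{u_i}=-b_i\psi_i\,e^{-\Theta}.
\end{equation}
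Finally, $\dot a_{ii}=(A^2)_{ii}-a_{ii}+a_{ii}(1-a_{ii})\psi_i$ and~\eqref{eq:rep} give
\begin{equation}\label{eq:b}
\dot b_i=\frac{(A^2)_{ii}}{w_i}-\big(1-g-(1-2a_{ii})\psi_i\big)b_i .
\end{equation}

\subsection{Lemmas for Theorems~\ref{thm:concave} and~\ref{thm:general}}\label{app:lemmas}

\begin{lemma}[Shape of the appraisal network]\label{lem:shape}
In a fixed area, let $z_i$ solve $\dot z_i=1-(1-d_i)z_i$ with $z_i(0)=0$. For $t>0$ put $r_i=1/z_i>0$ and $\rho=\sum_lr_lw_l$. Then
\begin{equation}\label{eq:shape}
A=I-\diag(r_i)(I-P),\qquad P_{ij}=\frac{r_jw_j}{\rho}\big(1+O(e^{-t/2})\big).
\end{equation}
Moreover, $b_i\ge c$ for all $i$ and all large $t$.
\end{lemma}

\begin{proof}
Let $S=\diag(S_i)$, where $S_i(t)=w_i(0)\int_0^te^{\sigma}u_i(\sigma)^{-1}d\sigma$. Then $S(0)=0$, $\dot S(0)=I$ and $\ddot S=(I-D)\dot S$. It follows that $z_i=S_i/\dot S_i$. By~\eqref{eq:Theta}, $S_i\ge ce^{t/2}$ for $t\ge1$.

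Put $L_0=L(0)$. The matrix $I+SL_0$ is strictly diagonally dominant, so it has an inverse $P$, and $P\one=\one$. The matrix $Y=L_0P$ satisfies $\dot Y=-Y\dot SY$. Hence $\dot SY$ solves~\eqref{eq:riccati} with initial value $L_0$. By uniqueness,
\[
L=\dot SL_0P=\dot SS^{-1}(I-P)=\diag(r_i)(I-P).
\]
The matrix $L_0$ has rank $n-1$, with right null vector $\one$ and left null vector $w(0)$. So $\adj(L_0)$ is a nonzero multiple of the positive matrix $\one w(0)^\top$. Since $P=(S^{-1}+L_0)^{-1}S^{-1}$ and $S^{-1}=O(e^{-t/2})$, Cramer's rule gives
\[
P_{ij}=\kappa(t)\,\frac{w_j(0)}{S_j}\big(1+O(e^{-t/2})\big)
\]
for a scalar $\kappa(t)$. Now $w_j(0)/S_j=e^{\Theta-t}r_jw_j$, and $P\one=\one$ fixes the common factor. This proves~\eqref{eq:shape}.

For $i\ne j$, \eqref{eq:shape} reads $a_{ij}=(1+o(1))r_ir_jw_j/\rho$. Therefore $w_ja_{ji}=(1+o(1))w_ia_{ij}$, and this also holds trivially for $j=i$. By the Cauchy--Schwarz inequality,
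\[
\frac{(A^2)_{ii}}{w_i}=(1+o(1))\sum_j\frac{a_{ij}^2}{w_j}\ \ge\ (1+o(1))\frac{(\sum_ja_{ij})^2}{\sum_jw_j}\ \ge\ \frac12
\]
for large $t$. Whenever $b_i\le1/2$ we have $a_{ii}\le1/2$, so~\eqref{eq:K} and~\eqref{eq:b} give $\dot b_i\ge\frac12-(1+2K)b_i$. Hence $\liminf b_i\ge1/(2+4K)$.
\end{proof}

\begin{lemma}[Output gap and weighted feedback]\label{lem:loj}
Every $\bar w\in\cD$ has a neighborhood in $\cW$ on which $|\cH(w)-\cH(\bar w)|\le Ch(w)$.
\end{lemma}

\begin{proof}
We adapt the usual curve-selection proof of the Bochnak--\L ojasiewicz inequality. If the claim fails, $(\bar w,0)$ lies in the closure of the set of pairs $(w,\nu)$ with $w\in\cW$ near $\bar w$ and $h(w)^2<\nu^2(\cH(w)-\cH(\bar w))^2$. Take an analytic curve $(w(\sigma),\nu(\sigma))$ as in (P1).

The function $F(\sigma)=\cH(w(\sigma))-\cH(\bar w)$ is analytic, vanishes at $0$, and is nonzero for $\sigma>0$. So $|F|\le2|\sigma F'|$ for small $\sigma>0$. Each coordinate $w_i^k(\sigma)$ is analytic and nonnegative for $\sigma\ge0$, so $|\sigma(w_i^k)'|\le Cw_i^k$ for small $\sigma>0$. Since $\sum_i(w_i^k)'=0$, we have $F'=\sum_{i,k}q_k\phi_i^k(w_i^k)'$. Therefore $|F|\le Ch\le C|\nu||F|$. This is impossible, because $\nu(\sigma)\to0$.
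\end{proof}

\begin{lemma}[Convergence of the feedback]\label{lem:feedback}
Suppose that $\phi$ takes finitely many values on each compact subset of $\cZ$. Then the limit set $\Omega$ of $w(t)$ is a compact connected subset of $\cZ$, on which $\cH$ and $\phi$ have constant values $\cH^\infty$ and $\bar\phi$. Along the solution,
\begin{equation}\label{eq:rates}
\cH^\infty-\cH=O(1/t),\qquad \int_t^\infty h^2=O(1/t),\qquad h=\eps,\qquad \phi=\bar\phi+\eps .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:ascent} and Lemma~\ref{lem:shape}, $\dot\cH\ge ch^2$ for large $t$. In particular $\int_0^\infty h^2<\infty$.

\emph{Step 1: $w(t)$ eventually stays in a compact polytope $\cK\subset\cD$.} In case (a) of Assumption~\ref{as:perf}, take $\cK=\cW$. In case (b), choose $\ell_0>0$ such that $\ell_i\le\ell_0$ implies $\psi_i^k\ge2$ for all $k$.

Suppose that $\ell_i\le\ell_0$ for all large $t$. In any area, $(A^2)_{ii}\ge a_{ii}^2$ then gives $\dot a_{ii}\ge a_{ii}(1-a_{ii})(\psi_i-1)\ge0$. Since $a_{ii}>0$ for large $t$ by Lemma~\ref{lem:shape}, we get $d_i\ge c$. So $u_i$ grows exponentially, contrary to~\eqref{eq:Theta}. Thus $\ell_i>\ell_0$ at arbitrarily large times.

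If also $\ell_i<\ell_0/2$ at arbitrarily large times, there are infinitely many disjoint intervals on which $\ell_i$ passes from $\ell_0$ to $\ell_0/2$ while staying between these values. Each has length at least $(\log2)/(2K)$, since $\dot\ell_i\ge-2K\ell_i$. At each time in these intervals some $w_i^k$ is at least $\ell_0/2$, so $h\ge\ell_0\tau_i$. This contradicts $\int h^2<\infty$. We may therefore take $\cK=\{w\in\cW:\ell_i\ge\ell_0/2\text{ for all }i\}$.

\emph{Step 2: rates.} On $\cK$ the map $\phi$ is bounded and Lipschitz, so $h(w(t))$ is Lipschitz in $t$ for large $t$. Consequently
\begin{equation}\label{eq:cube}
h(w(t))^3\le C\int_t^\infty h^2\ \to\ 0 .
\end{equation}
Hence $\Omega\subset\cZ\cap\cK$. As a limit set of a bounded continuous curve, $\Omega$ is compact and connected. The function $\cH$ is constant on $\Omega$ by monotonicity, and $\phi$ is constant on $\Omega$ because it takes finitely many values there.

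Let $E=\cH^\infty-\cH(w(t))\ge0$. Covering $\Omega$ by finitely many neighborhoods from Lemma~\ref{lem:loj} gives $E\le Ch$ for large $t$. So $\dot E\le-cE^2$, which implies $E=O(1/t)$. Then $\int_t^\infty h^2\le CE=O(1/t)$, and~\eqref{eq:cube} gives $h=\eps$.

Finally, apply (P2) to $F_1=h^2$ and $F_2=\prod_v\|\phi-v\|_2^2$, where $v$ runs over the values of $\phi$ on $\cZ\cap\cK$. This gives $F_2=\eps$. Since $\phi(w(t))\to\bar\phi$, the factors with $v\ne\bar\phi$ are eventually bounded away from zero. So $\phi=\bar\phi+\eps$.
\end{proof}

\begin{lemma}[Nobody is overlooked]\label{lem:main}
Suppose~\eqref{eq:rates} holds, fix an area, and put $\omega_i=\tau_i-\bar\phi_i$. Then $\bar\phi_i\le0$ for every $i$. Moreover, $b_i\to\tau_i/\omega_i$, $a_{ij}/w_j\to1$ for $i\neq j$, and $\sum_i\omega_i\log u_i$ has a finite limit.
\end{lemma}

\begin{proof}
Partition the individuals into $I_+$, $I_0$ and $I_-$ according to the sign of $\bar\phi_i$. From $h=\eps$ we get $g=\eps$, and $w_i=\eps$ for $i\notin I_0$.

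\emph{Step 1: the factors $r_i$.} Since $\dot z_i\ge1-(1+K)z_i$, all $r_i$ are bounded for $t\ge1$. For $i\in I_0$ we have $d_i=\eps$, so $r_i=1+\eps$ by~\eqref{eq:filter}. It follows that $\rho=1+\eps$.

For $i\in I_-$ we eventually have $d_i\le0$. Then $\dot z_i\le1-z_i$, and so $1-r_i\le Ce^{-t}$. By~\eqref{eq:shape},
\[
0\le a_{ii}=1-r_i+r_iP_{ii}\le Ce^{-t}+Cw_i .
\]
Thus $d_i=\eps$ in this case too, and again $r_i=1+\eps$. Using~\eqref{eq:shape} once more, we obtain
\begin{equation}\label{eq:step1}
d_i=\eps,\qquad r_i=1+\eps,\qquad a_{ii}=w_i+\eps\qquad(i\notin I_+).
\end{equation}

\emph{Step 2: the ratios $b_i$.} Let $i\notin I_+$. For $j\ne i$,
\[
\frac{a_{ij}a_{ji}}{w_i}=\Big(\frac{r_ir_j}{\rho}\Big)^2w_j(1+\eps)=w_j+\eps .
\]
The last equality follows from~\eqref{eq:step1} if $j\notin I_+$. If $j\in I_+$, it holds because $r_j$ is bounded and $w_j=\eps$. For $j=i$,
\[
\frac{a_{ii}^2}{w_i}=b_i(w_i+\eps)=a_{ii}+\eps b_i=w_i+\eps+\eps b_i .
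\]
Summing over $j$ gives $(A^2)_{ii}/w_i=1+\eps+\eps b_i$. The bracket in~\eqref{eq:b} equals $1-g-\psi_i+2d_i=\omega_i/\tau_i+\eps$, and $\omega_i\ge\tau_i>0$. By~\eqref{eq:filter},
\begin{equation}\label{eq:step2}
b_i=\tau_i/\omega_i+\eps\qquad(i\notin I_+).
\end{equation}

\emph{Step 3: an approximate conservation law.} For $i\notin I_+$, \eqref{eq:step2} gives $\omega_id_i=(1+\eps)w_i\phi_i$. Since $\sum_iw_i\phi_i=0$,
\begin{equation}\label{eq:balance}
\frac d{dt}\sum_{i\notin I_+}\omega_i\log u_i=-\sum_{j\in I_+}w_j\phi_j+O(t^{-\eta}h)
\end{equation}
for some $\eta>0$. By~\eqref{eq:rates} and the Cauchy--Schwarz inequality, $\int_t^{2t}h\le C$. Summing over dyadic intervals shows that the error term in~\eqref{eq:balance} is integrable on $[1,\infty)$.

\emph{Step 4: $I_+$ is empty.} Suppose $j\in I_+$. By Lemma~\ref{lem:shape}, $b_j\psi_j\ge c$ for large $t$. Since $1/u_j$ stays positive, \eqref{eq:u} forces
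\begin{equation}\label{eq:finiteclock}
\int_0^\infty e^{-\Theta}\,dt<\infty .
\end{equation}
For $i\notin I_+$ the product $b_i\psi_i$ is bounded, by~\eqref{eq:step2}. So~\eqref{eq:u} and~\eqref{eq:finiteclock} show that $1/u_i$ is bounded, that is, $\log u_i$ is bounded below. By~\eqref{eq:balance}, a combination of these logarithms with positive weights is bounded above. Hence each $u_i$ with $i\notin I_+$ is bounded above. But $\sum_{i\notin I_+}u_i=(1+\eps)e^{\Theta}$, so $\Theta$ is bounded above. This contradicts~\eqref{eq:finiteclock}.

With $I_+$ empty, the remaining claims follow from~\eqref{eq:shape} and \eqref{eq:step1}--\eqref{eq:balance}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:concave}}\label{app:concave}
Concavity gives, for $v,w\in\cD$,
\begin{equation}\label{eq:concave}
\cH(v)\le\cH(w)+\sum_{i,k}q_k\phi_i^k(w)v_i^k .
\end{equation}
We check the hypothesis of Lemma~\ref{lem:feedback}, following Mangasarian's observation that the gradient is constant on the solution set of a convex program~\cite{Mang}. Let $w,w'\in\cZ$ have the same supports. Applying~\eqref{eq:concave} in both directions gives $\cH(w)=\cH(w')$. Let $v$ be obtained from $w'$ by moving its $k$-th component a fraction $\sigma\in(0,1)$ of the way to the $i$-th vertex of $\Delta_n$. Then~\eqref{eq:concave} gives $\cH(v)-\cH(w')\le\sigma q_k\phi_i^k(w)$. Dividing by $\sigma$ and letting $\sigma\to0$ yields $\phi_i^k(w')\le\phi_i^k(w)$. By symmetry, $\phi(w')=\phi(w)$. There are finitely many supports, so $\phi$ takes finitely many values on $\cZ$.

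Lemmas~\ref{lem:feedback} and~\ref{lem:main} now apply. Every $w\in\Omega$ has $\phi(w)=\bar\phi\le0$, and is optimal by~\eqref{eq:concave}. With~\eqref{eq:rates}, this proves (i). Part (ii) is Lemma~\ref{lem:main} with $\delta=-\bar\phi$. Part (iii) follows from (ii), because $\delta_j^k>0$ implies $w_j^k\to0$. Finally, the optimal assignments form a convex subset of $\cZ$. For generic $s$ this subset is a single point, by Lemma~\ref{lem:generic}. \qed

\subsection{Proof for Theorem~\ref{thm:general}}\label{app:general}
(i) By Lemma~\ref{lem:generic}, Lemma~\ref{lem:feedback} applies, and $\Omega$ is finite and connected. So $\Omega=\{w^*\}$. The other claims follow from Lemma~\ref{lem:main} as above.

(ii) The limit $w^*$ has $\phi_j^k(w^*)<0$ for $j\notin J_k$. If the Hessian is negative definite on $T$, then $w^*$ is a strict local maximizer, by the second-order sufficient condition. Otherwise the Hessian, being nondegenerate on $T$, has a positive direction in $T$. Since $\cZ$ is countable, it suffices to show that each $w^*$ of this second kind attracts a null set.

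Put $A^*=(\one(w^{*k})^\top)_k$. The eigenvalue $1$ of each component is simple. So the vector field~\eqref{eq:dyn} is analytic near $A^*$ in $\mathcal A$, it vanishes at $A^*$, and the derivation of~\eqref{eq:rep} is valid nearby. Let $G$ be its Jacobian at $A^*$, and let $V$ be the derivative of $A\mapsto w$ at $A^*$. The map $V$ is onto the tangent space of $\cW$, because $\vleft(\one v^\top)=v$ whenever $\one^\top v=1$.

We linearize~\eqref{eq:rep} at $A^*$. For a specialist, $\phi_i(w^*)=0$. For a non-specialist, $w_i^*=a_{ii}^*=0$. In both cases the differential of $w_ia_{ii}\phi_i$ is $(w_i^*)^2$ times the differential of $\phi_i$. Hence $VG=BV$, where
\[
(Bv)^k=(I-w^{*k}\one^\top)\,\Lambda_k\,\frac{\partial\phi^k}{\partial w}(w^*)\,v,\qquad \Lambda_k=\diag\big((w_i^{*k})^2/\tau_i\big).
\]
Since $V$ is onto, every eigenvalue of $B$ is an eigenvalue of $G$.

For $v\in T$ we have $(v^k)^\top p^k(w^*)=0$. Therefore $Bv=Q\,\nabla^2\cH(w^*)v$, where $Q$ is block diagonal with blocks
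\[
q_k^{-1}(I-w^{*k}\one^\top)\,\Lambda_k\,(I-\one(w^{*k})^\top).
\]
The matrix $Q$ is symmetric and positive semidefinite. Its kernel consists of the vectors whose $k$-th component is constant on $J_k$ for each $k$, so its range is $T$. Thus $B$ preserves $T$, and acts there as the product of a positive definite operator and the restricted Hessian. By Sylvester's law of inertia, $B$ has a positive eigenvalue, and so does $G$.

By (P3), every solution converging to $A^*$ lies in a fixed null set at some integer time. Almost every initial condition is entry-wise positive, and on this open subset of $\mathcal A$ each time-$N$ map is a diffeomorphism onto its image. The initial conditions in question therefore lie in a countable union of null sets. \qed

\subsection{Proofs for Theorem~\ref{thm:curve} and Corollary~\ref{cor:forest}}\label{app:curve}
\emph{Theorem~\ref{thm:curve}(i).} Fix an area with specialist set $J$ and at least one non-specialist. Then $\alpha=\sum_{i\in J}\omega_i$ and $\beta=\sum_{j\notin J}\omega_j$. For $i\in J$ we have $\log u_i-\Theta\to\log w_i^*$. So Lemma~\ref{lem:main} shows that
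\begin{equation}\label{eq:cons}
\alpha\Theta+\sum_{j\notin J}\omega_j\log u_j\quad\text{has a finite limit.}
\end{equation}
Put $y(t)=\int_0^te^{-\Theta}$. For $j\notin J$, equation~\eqref{eq:u} and $b_j\to\tau_j/\omega_j$ give
\[
\frac d{dt}\frac1{u_j}=\Big(\frac{\delta_j}{\omega_j}+o(1)\Big)\dot y .
\]
If $y$ were bounded, each such $1/u_j$ would eventually increase to a finite positive limit. Then $\Theta$ would converge by~\eqref{eq:cons}, and $y$ would be unbounded. Hence $y\to\infty$ and $1/u_j\sim\delta_jy/\omega_j$.

Substituting in~\eqref{eq:cons} shows that $\alpha\Theta-\beta\log y$ converges. Equivalently, $\dot y\,y^{\beta/\alpha}\to c_0$ for some $c_0>0$. Integration gives $y^{1+\beta/\alpha}\sim c_0(1+\beta/\alpha)t$, and so $\dot y/y\sim\alpha/((\alpha+\beta)t)$. Finally,
\[
w_j=u_j\dot y\sim\frac{\omega_j}{\delta_j}\cdot\frac{\alpha}{(\alpha+\beta)t},
\]
which is the claim.

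\emph{Theorem~\ref{thm:curve}(ii).} We first show that $\|w-w^*\|\le Ch(w)$ for $w\in\cW$ near $w^*$. For $j\notin J_k$ we have $w_j^k\le Ch$, since $\delta_j^k>0$. Moving these shares to a specialist of each area gives a point $\hat w$ on the face of $w^*$ with $\|\hat w-w\|\le Ch$. For $i\in J_k$ we have $|\phi_i^k(w)|\le Ch$, and so $|\phi_i^k(\hat w)|\le Ch$. The gradient of $\cH$ along the face is thus $O(h)$ at $\hat w$, and nondegeneracy gives $\|\hat w-w^*\|\le Ch$.

Taylor's formula now gives
\[
E(t):=\cH(w^*)-\cH(w(t))=\sum_k\sum_{j\notin J_k}q_k\delta_j^kw_j^k+O(h^2)=\frac{\Gamma+o(1)}t+O(h^2).
\]
Since $h^2$ is integrable, $\int_t^{\mu t}E\to\Gamma\log\mu$ for each $\mu>1$. Since $E$ is nonincreasing, this integral lies between $(\mu-1)tE(\mu t)$ and $(\mu-1)tE(t)$. Letting $t\to\infty$ and then $\mu\to1$ gives $tE(t)\to\Gamma$. \qed

\medskip
\emph{Corollary~\ref{cor:forest}.} Convergence and uniqueness follow from Theorem~\ref{thm:concave}.

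(i) Every area has a specialist, and every individual has positive load because $w^*\in\cD$. Suppose the graph has a cycle. Set $v_i^k=\pm1/q_k$ alternately along its edges, and $v_i^k=0$ elsewhere. Then $v\in T$ and $v$ changes no load. The Hessian of $\cH$ factors through the loads, so $v$ lies in its kernel. This contradicts regularity. A forest on $n+m$ nodes has at most $n+m-1$ edges, so $\sum_k(|J_k|-1)\le n-1$.

(ii) At $w^*$ we have $p_i^k-p_j^k=\delta_j^k-\delta_i^k$. Subtracting the same identity for $k'$ cancels the terms in $f$. If $i\in J_k$ and $j\in J_{k'}$, the result is $\delta_j^k+\delta_i^{k'}\ge0$.

(iii) By (i), at most one area has all $n$ individuals as specialists. Every other area has $\beta_k>0$, so $\Gamma>0$. If $\tau_i=\tau$, each of these other areas satisfies
\[
\frac{\alpha_k\beta_k}{\alpha_k+\beta_k}\ge\tau\,\frac{|J_k|(n-|J_k|)}n\ge\tau\,\frac{n-1}n .
\]
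Every area satisfies $\alpha_k\beta_k/(\alpha_k+\beta_k)\le\tau|J_k|$. Averaging over $k$ and using (i) gives both bounds. \qed

\subsection{Proofs for Propositions~\ref{prop:fixed} and~\ref{prop:doing}}\label{app:var}
\emph{Proposition~\ref{prop:fixed}.} Choose distinct individuals $i,j,l$, with $M^1_{il}>0$ if $M^1\ne I$. Let $J_1=\{i,j\}$, let $J_2$ contain everyone except $j$, and let $J_k=\{i\}$ for $k\ge3$. These sets define a spanning tree of individuals and areas. Pick an assignment $w^*$ with these supports. Choose $s$ so that, at $w^*$, all specialists have performance $1$ and all non-specialists have performance $0$. By~\eqref{eq:concave}, $w^*$ is optimal.

The support of a nonzero $v\in T$ is a subforest with a leaf. That leaf is an individual, since each $v^k$ sums to zero, and $v$ changes her load. Also $f'>0$, because $f$ is concave, increasing and unbounded. The Hessian is therefore negative definite on $T$, and $w^*$ is regular. By the implicit function theorem, every nearby skill matrix has a regular optimal assignment with the same supports. It is the unique optimum, because the optimal set is convex and regular points are isolated. Fix such a matrix, and call its optimum $w^*$ and its deficits $\delta$.

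Suppose a solution achieves collective learning. If $M^1=I$, the feedback in area $1$ vanishes. Then $w^1$ is constant and positive, by the derivation of~\eqref{eq:rep}, although $w_l^{*1}=0$. If $M^1\neq I$, then
\[
\dot a_{ii}^1\ \to\ \frac{w_i^{*1}(1-w_i^{*1})}{\tau_i}\sum_{l'}M_{il'}^1\delta_{l'}^1>0,
\]
although $a_{ii}^1$ converges. Both cases are contradictions. \qed

\medskip
\emph{Proposition~\ref{prop:doing}.} The cube $[0,1]^{n\times m}$ is invariant for $\xi$. On its product with $\cD$, define
\[
\tilde\cH(w,\xi)=\cH(w)+\sum_{i,k}q_k\Big(\chi(\xi_i^k)(w_i^k-\xi_i^k)+\int_0^{\xi_i^k}\chi(z)\,dz\Big).
\]
The new performances are $q_k^{-1}\partial\tilde\cH/\partial w_i^k$. They differ from the old ones by bounded terms, so the bounds in Assumption~\ref{as:perf} and~\eqref{eq:K} persist. Moreover, $\partial\tilde\cH/\partial\xi_i^k=q_k\chi'(\xi_i^k)(w_i^k-\xi_i^k)$. Hence Appendix~\ref{app:finite} applies to $\tilde\cH$, with the extra term
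\[
\lambda\sum_{i,k}q_k\chi'(\xi_i^k)(w_i^k-\xi_i^k)^2\ \ge\ c\|w-\xi\|_2^2
\]
on the right of~\eqref{eq:ascent}. In particular, \eqref{eq:Theta}--\eqref{eq:b} and Lemma~\ref{lem:shape} hold.

Define $h$ with the new feedback, and add $\|w-\xi\|_2^2$ to $h^2$. Then $d\tilde\cH/dt\ge ch^2$ for large $t$. The zeros of $h$ are the pairs $(w,w)$ with $w$ stationary for $\bar\cH$, and each compact set contains finitely many of them. Lemma~\ref{lem:loj} holds for $\tilde\cH$, because the only new term in $F'$ is bounded by $C\|w-\xi\|_2\le Ch$. The proof of Lemma~\ref{lem:feedback}, on the polytope $\cK\times[0,1]^{n\times m}$, then gives~\eqref{eq:rates} and $(w,\xi)\to(w^*,w^*)$. The limiting feedback is that of $\bar\cH$ at $w^*$.

Lemma~\ref{lem:main} and the proof of Theorem~\ref{thm:curve}(i) use only the equations of one area, \eqref{eq:K}, \eqref{eq:rates}, Lemma~\ref{lem:shape}, and convergence to a regular $w^*$. They therefore apply unchanged. \qed

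\end{document}
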